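# Adversarial Bugs Can Pass for Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on mislabeled adversarial examples can be accurate on clean data. Ilyas et al. (2019) concluded that the perturbations carry predictive features and are not products of overfitting. We show that the experiment alone cannot support this conclusion. Take any binary task with bounded inputs and everywhere-noisy labels, and pad the inputs with high-dimensional Gaussian noise of slowly growing relative norm. Consider max-margin classifiers for the tangent kernel of a ReLU network of any depth. An optimal attack that changes *only the padding* then yields a fully mislabeled dataset from which a student reaches Bayes-optimal accuracy as the sample size $n$ grows. This happens above a sharp budget of order $n^{-1/2}$, below which the student's accuracy is the worst possible. The perturbations transfer between architectures trained on the same sample, yet have vanishing effect on a model trained on an independent one. In a high-dimensional linear Gaussian model, a single wrong training label moves the student's limiting accuracy from 0 to 1.

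## 1 Introduction

One of the best-known experiments on adversarial examples is due to Ilyas et al. [Ily+19]. A *teacher* is trained in the standard way. Each of its training inputs is perturbed toward a target class and relabeled with that class, and a *student* is trained from scratch on the result. Even when every new label is wrong, the student does far better than chance on the original test set.

The usual reading is that the perturbations contain features that predict the true label. Ilyas et al. make this reading specific. Their formal definitions allow a "non-robust feature" to be merely a robust feature plus a useless, sensitive one [Goh19b]. A remark in their Section 2 states that the experiments exclude this possibility, because the students would then fail to generalize. It proposes strengthening the framework to match. Their Appendix A cites the same experiment against the view that adversarial examples come from overfitting [TG16]. The experiment is still used as a test for features [Cra+26, Mou+26], and its theoretical analyses are presented as support for this reading [KKY24a, KKY24b].

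In this work, we show that the stronger conclusion does not follow:

> *Perturbing coordinates that are independent of the label can teach a student the optimal classifier from entirely wrong labels.*

We give two constructions.

1. **A linear example decided by one label (Section 3).** For two well-separated isotropic Gaussians in high dimension, and a fixed range of budgets, the student is exactly the negative of the teacher. If one label in the teacher's training set is flipped, the student is exactly the teacher.

2. **A counterexample built on any noisy task (Section 4).** We pad an arbitrary bounded binary task with everywhere-noisy labels by independent Gaussian coordinates. For infinitely wide ReLU networks in the kernel regime, we compute the student's large-sample limit. When all labels are flipped, it is
$$\frac{k-\Lambda}{(k-1)^2+\Lambda-1}\cdot\mathbb E[y\mid x],$$
where $k$ is the rescaled budget and $\Lambda>1$ depends only on the student's architecture. This holds even if the attack leaves every informative coordinate untouched.

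Finally, the second construction also reproduces the link between transferability and student accuracy reported in [Ily+19, Figure 3]. It suggests a control as well: the effect disappears when the attacked inputs are ones that the teacher has never seen.

We do not claim that image datasets lack useful non-robust features. Our results limit what this experiment can establish about them.

## 2 The Padded Task Model

**Setup.** A *task* is a distribution of pairs $(u,y)\in\mathbb R^D\times\{\pm1\}$ with $\|u\|\le1$. We take the first coordinate of $u$ to be the constant $1/2$. This can be arranged for any bounded inputs and plays the role of a bias. Write
$$\rho(u)=\mathbb E[y\mid u],\qquad \sigma^2=1-\mathbb E\rho(u)^2,\qquad \mathrm{acc}^*=\tfrac12\big(1+\mathbb E|\rho(u)|\big),$$
so that $\mathrm{acc}^*$ is the Bayes accuracy. The task is *noisy* if $|\rho(u)|<1$ almost surely. Any task becomes noisy when its labels are flipped with an arbitrarily small positive probability.

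The *padded task* $\mathcal D$ has the same label and the input
$$x=(\theta u,\;z),\qquad z\sim\mathcal N(0,I_d/d)\ \text{ independent of }(u,y).$$
We write $x^u$ and $x^z$ for the two blocks of a vector. The task stays fixed while the sample size $n$ grows. The remaining parameters, including the $\ell_2$ budget $\varepsilon$, satisfy
$$d/n\to\infty,\qquad \theta\to0,\qquad\theta=n^{-o(1)},\qquad \varepsilon=\frac{k}{\sigma\sqrt n}\quad(k>0\text{ fixed}).\tag{1}$$
For example, one can take $d=n^2$ and $\theta=1/\log n$.

**Robust and useless features.** Since $\varepsilon/\theta\to0$, the adversary has vanishing influence on every fixed continuous function of $u$. In particular, robustness costs no accuracy in the limit. Every function of $z$ is independent of $(u,y)$, so it says nothing about the label, either alone or together with $u$.

**Architectures.** An *architecture* is a kernel
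$$K(x,x')=\|x\|\|x'\|\,\kappa\!\left(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\right),\qquad \kappa(s)=\sum_{j\ge0}a_js^j .$$
We require the $a_j$ to be nonnegative and summable, with $a_1$ and infinitely many others positive. We normalize $a_1=1$ and set
$$\Lambda=\sum_{j\ge1}a_j>1.$$
The neural tangent kernel [JGH18] of a bias-free, fully connected ReLU network has this form for any number of hidden layers. Indeed, it is built by sums, products and compositions from $\frac12+\frac1\pi\arcsin s$ and its antiderivative with value $1/\pi$ at zero (see [BB21]). One hidden layer gives $\Lambda=2-1/\pi$.

**Standard training.** Training on $\{(x_i,y_i)\}$ returns the function $f$ of least kernel norm with $y_if(x_i)\ge1$ for all $i$. We take this as the definition. It models the limit of large width followed by long training, since small-step gradient descent on the logistic loss converges in direction to the max-margin solution on separable data [Sou+18].

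**The experiment.** A teacher $f_T$ is trained on a sample $S$ of $n$ points. The attack on an input $x$ with target $t$ is
$$\delta\in\arg\max_{\|\delta\|\le\varepsilon}\;t\,f_T(x+\delta),\tag{2}$$
with ties broken by a fixed measurable rule. This is the optimization problem of [Ily+19, Section 3.2] for the logistic loss. The *padding-only attack* adds the constraint $\delta^u=0$.

Attacking each point of $S$ gives a dataset $\{(x_i+\delta_i,t_i)\}$. It is called $\widehat{\mathcal D}_{det}$ if $t_i=-y_i$, and $\widehat{\mathcal D}_{rand}$ if the $t_i$ are independent uniform signs.

**Remark.** Under the literal definitions of [Ily+19], an accurate but vulnerable classifier can itself count as a useful non-robust feature. No relabeling experiment is needed to see this. The question here is whether the experiment shows more, namely that the thing being perturbed is informative.

## 3 One Wrong Label Reverses the Outcome

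We begin with linear classifiers through the origin, where the student can be found exactly. We identify such a classifier with its unit normal $w$. The attack (2) is then $\delta=t\varepsilon w$.

**Lemma 1.** *Suppose that the max-margin teacher $w$ gives all training points the same margin $\gamma>0$. For every $\varepsilon\ne\gamma$, the max-margin student on $\widehat{\mathcal D}_{det}$ is $\operatorname{sgn}(\varepsilon-\gamma)\,w$.*

The lemma does not ask why the margin is small. We can therefore make it small by overfitting. We use the Gaussian model of [Ily+19, Section 4] with isotropic covariance, the case in which the data and the adversary have the same geometry.

**Theorem 1 (One wrong label).** *Let $y$ be a uniform sign and $x\sim\mathcal N(y\mu,I_d/d)$, with $\|\mu\|=M\ge2$. Draw $n\ge4$ training points and flip the labels of the first $m$. Fix $n,m,M$ and $\varepsilon\in[1,M/2]$, and let $d\to\infty$. For linear max-margin classifiers, the following hold with probability tending to one.*

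*(a) If $m=0$, the student trained on $\widehat{\mathcal D}_{det}$ is the negative of the teacher, and its accuracy is $o(1)$.*

*(b) If $1\le m\le n/4$, that student equals the teacher, and its accuracy is $1-o(1)$. Each perturbation has a component of size at most $\varepsilon/M$ along $\mu$.*

Take $\varepsilon=1$ and $M$ large. In (b), the only informative coordinate has magnitude about $M$, and the attack moves it by at most $1/M$. Almost all of the perturbation lies along the noise that the teacher used to fit the wrong label.

## 4 Wide Networks Learn from Perturbed Noise

We now turn to nonlinear classifiers and general tasks. **Every theorem in this section assumes a noisy task and the scaling (1), and holds for both the unrestricted and the padding-only attack.** The teacher may have any architecture. The constant $\Lambda$ belongs to the model under discussion, whose architecture may differ from the teacher's. Proofs are in Appendix B.

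Limits are in probability over all training randomness and an independent test point $(x,y)\sim\mathcal D$. If $f(x)-c\rho(u)\to0$, then the accuracy of $f$ tends to $\mathrm{acc}^*$ for $c>0$. For $c<0$ it tends to $1-\mathrm{acc}^*$, the lowest accuracy that any classifier can have.

**(1) Vulnerability from memorized noise.** Define
$$v=\sum_{i\in S}\big(y_i-\rho(u_i)\big)z_i,\qquad e=v/\|v\|,$$
and identify $e$ with $(0,e)$. Thus $v$ is the training padding weighted by the label noise. The direction $e$ is uniformly distributed on the sphere of $\mathbb R^d$, whatever the task.

**Theorem 2 (The attack exploits a bug).** *A model $f$ trained on $S$ satisfies*
$$\sup_{\|\delta\|\le\varepsilon}\left|f(x+\delta)-\rho(u)-\frac{\langle v,\delta^z\rangle}{\Lambda}\right|\to0 .$$
*For any targets $t_i$, the attacks on $S$ satisfy $\frac1n\sum_i\|\delta_i/\varepsilon-t_ie\|^2\to0$.*

So the teacher behaves as a robust useful feature plus a useless sensitive one, and the attack acts on the second. This is the situation that the experiment was thought to exclude.

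**(2) Learning from wrong labels.** Nevertheless, the experiment succeeds as well as it possibly could.

**Theorem 3 (Bugs suffice for optimal accuracy).**

*(a) For every $k>0$, a student $f$ trained on $\widehat{\mathcal D}_{det}$ satisfies*
$$f(x)-\frac{k-\Lambda}{(k-1)^2+\Lambda-1}\,\rho(u)\to0 .$$
*Its accuracy tends to $\mathrm{acc}^*$ if $k>\Lambda$, and to $1-\mathrm{acc}^*$ if $k<\Lambda$.*

*(b) For $k>2\Lambda$, a student $f$ trained on $\widehat{\mathcal D}_{rand}$ satisfies*
$$f(x)-\frac{k-2\Lambda}{(k-1)^2+2\Lambda-1}\,\rho(u)\to0 .$$
*Its accuracy tends to $\mathrm{acc}^*$.*

Under the padding-only attack, each $u_i$ reaches the student unchanged, with a flipped or random label. Leakage of robust features [Goh19a] therefore plays no part.

To see where the accuracy comes from, project a point of $\widehat{\mathcal D}_{det}$ onto $e$. The $z_i$ are nearly orthonormal, so
$$\sigma\sqrt n\,\langle x_i+\delta_i,e\rangle\;\approx\;y_i-\rho(u_i)+kt_i\;=\;(k-1)\,t_i-\rho(u_i).$$
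For large $k$, this coordinate is the cheapest way to fit the new labels. It comes with an error term $-\rho(u_i)$, and the student enlarges its margin by adding a positive multiple of $\rho(u)$ to cancel that term. On a test point, the projection onto $e$ is negligible and only the correction remains.

Thus $\rho$ acts as a *suppressor variable* (see [Hau+14]): its weight removes unwanted variation from another feature. The linear loss used for exposition in [Ily+19] hides this effect. Under that loss with an $\ell_2$ penalty, each weight is proportional to the feature's own correlation with the label.

**(3) Transferability.** Models that share a training set memorize the same noise, so they share the bug.

**Theorem 4 (Transfer).** *Let $\delta$ be the attack on the teacher at the test point $x$ with target $-y$. A model $f$ trained on $S$ satisfies*
$$f(x+\delta)-\big(\rho(u)-yk/\Lambda\big)\to0 .$$
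*A model $f$ trained on an independent sample of size $n$ satisfies $f(x+\delta)-\rho(u)\to0$.*

In the first case, the error rate under the transferred attack tends to $\Pr[y\rho(u)<k/\Lambda]$, provided that $y\rho(u)$ has no atom at $k/\Lambda$. This rate and the student accuracy in Theorem 3(a) are both nondecreasing in $k/\Lambda$. Architectures that are more susceptible to transfer thus learn at least as well from $\widehat{\mathcal D}_{det}$, as observed in [Ily+19].

**(4) A control.** The mechanism needs the student to see the inputs that the teacher memorized.

**Theorem 5 (Fresh inputs).** *Build $\widehat{\mathcal D}_{det}$ by attacking the same teacher on an independent sample of size $n$. For every $k>0$, the student satisfies*
$$f(x)+\frac{\Lambda}{k^2+\Lambda}\,\rho(u)\to0,$$
*and its accuracy tends to $1-\mathrm{acc}^*$.*

| Training data | Budget | Limiting accuracy |
|---|---|---|
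| $S$ | none | 99% |
| $\widehat{\mathcal D}_{rand}$ | $k>2\Lambda$ | 99% |
| $\widehat{\mathcal D}_{det}$ | $k>\Lambda$ | 99% |
| $\widehat{\mathcal D}_{det}$ | $k<\Lambda$ | 1% |
| $\widehat{\mathcal D}_{det}$ from fresh inputs | any $k$ | 1% |

*Table 1: The limits when $y$ is an arbitrary measurable function of $u$, flipped with probability 1%.*

**Discussion.** The protocol of [Ily+19] attacks the teacher's own training set, so it is open to the effect in Theorem 3. Attacking held-out inputs, and testing transfer across disjoint training sets, both expose the effect in our model. We do not prove that these controls detect every kind of bug.

Our results concern two classes and linear or kernel models. They do not cover feature learning or the robustified datasets of [Ily+19, Section 3.1]. In this section the attack is the exact optimum (2), and the padding has larger norm than the signal, although it has smaller norm in Theorem 1. Real adversarial examples also transfer in part across disjoint training sets [Sze+14], so our mechanism cannot be their whole explanation.

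## 5 Related Work

The closest theory is by Kumano, Kera and Yamasaki. They express perturbations as weighted sums of training points and give sufficient conditions for a student to agree with its teacher. They do so for nearly orthogonal data [KKY24a] and for wide two-layer networks [KKY24b]. The first paper treats flipped labels under an additional assumption about non-robust features. The second assumes margin and sign-agreement conditions at the test point. Theorem 3 instead determines the student's limit at every depth, with a sharp threshold for flipped labels. It also shows that agreement can occur when the perturbed coordinates are uninformative.

The closest critique is by Nakkiran [Nak19]. He constructs adversarial examples that are bugs, and supports that description by showing that students *fail* to learn from them. He also obtains vulnerability by overfitting pixel and label noise on a simple task, an idea that our data model shares. Our contribution is to prove that such bugs can pass the test. Appendix A discusses other connections.

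## 6 Conclusion

We have shown that, for wide networks in the kernel regime, every bounded noisy binary task has a padded version on which learning from mislabeled adversarial examples is asymptotically optimal. The attack need only change coordinates that are independent of the label. The student's accuracy comes from robust features, which it learns in order to cancel noise that the teacher memorized. A claim that perturbations carry predictive features therefore needs evidence beyond this experiment.

## Appendix A: Connections to Other Explanations

**Distillation.** Wallace [Wal19] views the experiment as model distillation, in which information about the teacher leaks into the dataset. We identify one such channel exactly. The targets do not depend on the teacher, and the information lies in the correlation between one perturbation direction and the padding of the training inputs.

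**Other learning paradigms.** Li et al. [Li+23] find empirically that non-robust datasets are of little use for self-supervised learning. Our counterexample stays within supervised learning.

**Overfitting.** It is known that fitting noise can cause vulnerability while preserving accuracy [TG16, San+21, HZ24]; see also [RS26]. It is also known that every training point can be a support vector in high dimension [HMX21], including for noisy mixtures with a strong signal [HVZ25]. The teacher in Theorem 1 is an instance of these phenomena. The new statement concerns the student.

**Kernels in high dimension.** Approximating a kernel matrix by a linear part plus a multiple of the identity goes back to El Karoui [ElK10]. Kernels on a signal padded with noise are studied in [Gho+20]. Lemma 2 is a version of this approximation that holds uniformly over data-dependent perturbations.

## Appendix B: Margin Maximization on Perturbed Noise

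### B.1 Setup

Draw $3n$ independent points from $\mathcal D$, in three blocks of size $n$. The block $I_1$ is $S$, the block $I_2$ is the independent sample of Theorems 4 and 5, and $I_3$ consists of test points. A *perturbation* is any family $(\delta_i)$ with $\|\delta_i\|\le\varepsilon$. It may depend on the data.

For vectors, $a\approx b$ means $\|a-b\|=o_P(\sqrt n)$. In particular, for families of scalars, $a_i\approx b_i$ means $\sum_i(a_i-b_i)^2=o_P(n)$. If this holds on $I_3$ and the differences are identically distributed, then the difference at a single test point tends to zero in probability.

Write $\rho_i=\rho(u_i)$, $\nu_i=y_i-\rho_i$ and $\alpha_i=y_i\nu_i\in(0,2)$. Then
$$\mathbb E[\nu_i\mid u_i]=0,\qquad \mathbb E\alpha_i=\mathbb E\nu_i^2=\sigma^2 .$$
For an index set $J$, let $v_J=\sum_{i\in J}\nu_iz_i$, so that $v=v_{I_1}$.

For $N\le d$, the singular values of a $d\times N$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $\sqrt{N/d}+s$ of one, with probability at least $1-2\exp(-ds^2/2)$ [DS01]. This fact, together with Markov's inequality for the last two sums below, gives
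$$\big\|[\langle z_i,z_j\rangle]-I\big\|_{op}=o_P(1),\qquad\sum_i(\|z_i\|^2-1)^2=o_P(1),\qquad\sum_{i\ne j}\langle z_i,z_j\rangle^4=o_P(1).\tag{3}$$
Indeed, those sums have expectations $O(n/d)$ and $O(n^2/d^2)$. It follows that
$$\|v\|^2=(1+o_P(1))\,\sigma^2n,\qquad \varepsilon e=(1+o_P(1))\,\frac{k\,v}{\sigma^2n}.\tag{4}$$

**Splitting the features.** The kernel has the feature map $\Phi(x)=\bigoplus_j\sqrt{a_j}\,\|x\|^{1-j}x^{\otimes j}$. Split it orthogonally as $\Phi(x)=(\Phi_0(x),\,x^z,\,\Phi_2(x))$. Here
$$\Phi_0(x)=\Psi(x^u,\|x\|),\qquad \Psi(b,R)=\bigoplus_{j\ge0}\sqrt{a_j}\,R^{1-j}b^{\otimes j},$$
and $\Phi_2$ collects the tensor entries of degree at least two that involve $x^z$. A model is a vector $f=(f_0,w,f_2)$, with $f(x)=\langle f,\Phi(x)\rangle$.

The map $\Psi$ is Lipschitz on $\{\|b\|\le\frac14,\ \frac12\le R\le2\}$, since its $j$th component has derivative $O((j+1)2^{-j})$ there. Put $\varphi(u)=\Psi\big(\theta u,\sqrt{1+\theta^2\|u\|^2}\big)$ and $\varphi_\circ=\Psi(0,1)$. With probability tending to one, for all $i$ and all perturbations,
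$$\|\Phi_0(x_i+\delta_i)-\varphi(u_i)\|\le C\Big(\|\delta_i^u\|+\big|\|z_i+\delta_i^z\|-1\big|\Big),\qquad\|\varphi(u_i)-\varphi_\circ\|\le C\theta.\tag{5}$$

### B.2 Outline

We first prove the linear results. We then show that $\Phi_2$ gives each example a nearly private direction that the adversary can barely move (Lemma 2). This makes models nearly affine on attack balls (Lemma 3). Proposition 1 solves the margin problem for all of our datasets at once. Applied to clean data, it identifies the teacher and hence the attack. Applied again, it identifies the student.

### B.3 Proofs

#### B.3.1 The linear case

*Proof of Lemma 1.* By the optimality conditions, $\gamma w$ is a convex combination of the vectors $y_ix_i$. The student's signed inputs are
$$t_i(x_i+\delta_i)=\varepsilon w-y_ix_i .$$
The same convex combination of these equals $(\varepsilon-\gamma)w$. Hence a unit vector $w'$ has margin at most $(\varepsilon-\gamma)\langle w',w\rangle$, which is less than $|\varepsilon-\gamma|$ unless $w'=\operatorname{sgn}(\varepsilon-\gamma)w$. That vector has margin exactly $|\varepsilon-\gamma|$ on every point. ∎

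*Proof of Theorem 1.* Let $y_i$ be the observed labels. Let $s_i=-1$ if label $i$ was flipped, and $s_i=1$ otherwise. The Gram matrix $\widehat G$ of the vectors $y_ix_i$ converges in probability to $G=I+M^2ss^\top$, and
$$G^{-1}\mathbf 1=\mathbf 1-bs,\qquad b=\frac{M^2(n-2m)}{1+nM^2}\in(0,1).$$
So $\beta=\widehat G^{-1}\mathbf 1$ has positive entries with probability tending to one. The vector $W=\sum_i\beta_iy_ix_i$ satisfies $y_i\langle W,x_i\rangle=1$ for all $i$, and is therefore the max-margin solution. Lemma 1 applies with $\gamma=1/\|W\|$. Moreover,
$$\|W\|^2=\sum_i\beta_i\to n-b(n-2m),\qquad\langle W,\mu\rangle\to M^2(n-2m-bn)=b .$$
On a test point, $y\langle W,x\rangle\sim\mathcal N(\langle W,\mu\rangle,\|W\|^2/d)$, so the teacher's accuracy tends to one.

If $m=0$, then $\gamma^2\to M^2+1/n>\varepsilon^2$, which proves (a). If $1\le m\le n/4$, then $b<(n-2m)/n$, so the limit of $\|W\|^2$ exceeds $4m(n-m)/n\ge3$. Hence $\gamma<1\le\varepsilon$, and the student equals the teacher. The component of a perturbation along $\mu$ has size $\varepsilon\langle W,\mu\rangle/(M\|W\|)<\varepsilon/M$. ∎

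#### B.3.2 The nonlinear features

**Lemma 2.** *Uniformly over pairs of perturbations $\delta,\delta'$,*
$$\Big\|\big[\langle\Phi_2(x_i+\delta_i),\Phi_2(x_j+\delta'_j)\rangle\big]_{i,j}-(\Lambda-1)I\Big\|_{op}=o_P(1).$$

*Proof.* All perturbed points have norm $1+o_P(1)$, uniformly. Normalize them to unit length. Let $A_{ij}$ and $Z_{ij}$ be the inner products of the $u$-blocks and of the $z$-blocks of the normalized $x_i+\delta_i$ and $x_j+\delta_j'$. Put $r(s)=\sum_{l\ge2}a_ls^l$. Up to multiplication on both sides by diagonal matrices $I+o_P(1)$, the matrix in the lemma has entries
$$r(A_{ij}+Z_{ij})-r(A_{ij}).$$
Uniformly, $A_{ij}=O_P(\theta^2)$ and $A_{ii}+Z_{ii}\to1$. By continuity of $r$, the diagonal entries tend uniformly to $r(1)=\Lambda-1$.

For the other entries, (3) gives
$$\sum_{i,j}\langle z_i,\delta_j'^z\rangle^4\le\sum_j\Big(\sum_i\langle z_i,\delta_j'^z\rangle^2\Big)^2=O_P(n\varepsilon^4),$$
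and likewise for $\delta$. Also $\sum_{i,j}\langle\delta_i^z,\delta_j'^z\rangle^4=O(n^2\varepsilon^8)$. Together with the last part of (3), this yields $\sum_{i\ne j}Z_{ij}^4=o_P(1)$. Since $r''$ is bounded on $[-\frac12,\frac12]$, the off-diagonal entries equal $r'(A_{ij})Z_{ij}$, up to a matrix of Frobenius norm $o_P(1)$.

The series $r'$ has nonnegative coefficients and no constant term. Taking tensor powers of the $u$-blocks therefore gives $r'(A_{ij})=\langle q_i,q_j'\rangle$, for vectors whose norms are uniformly $O_P(\theta)$. For unit vectors $s,s'$,
$$\Big|\sum_{i,j}Z_{ij}\langle s_iq_i,s_j'q_j'\rangle\Big|\le\|Z\|_{op}\max_i\|q_i\|\max_j\|q_j'\| .$$
The matrix with rows $z_i+\delta_i^z$ has operator norm at most $1+o_P(1)+\varepsilon\sqrt{3n}$, so $\|Z\|_{op}=O_P(1)$. Thus $[r'(A_{ij})Z_{ij}]$ has norm $O_P(\theta^2)$. Deleting its diagonal at most doubles this norm. ∎

**Lemma 3.** *Let $f=(f_0,w,f_2)$ be a random model with $f_0\approx0$ and $\|f\|=O_P(\sqrt n)$. Put $F(u)=\langle f_0,\varphi(u)\rangle$. Then*
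$$\sup_{\|\delta\|\le\varepsilon}\big|\langle f_0,\Phi_0(x_i+\delta)\rangle-F(u_i)\big|\approx0,\qquad\sup_{\|\delta\|\le\varepsilon}\big|f(x_i+\delta)-f(x_i)-\langle w,\delta^z\rangle\big|\approx0 .$$

*Proof.* Each $\delta_i$ can be chosen separately, so it suffices to bound the sums of squares uniformly over perturbations. By (3) and (5),
$$\sum_i\|\Phi_0(x_i+\delta_i)-\varphi(u_i)\|^2=O_P(1).$$
Multiplying by $\|f_0\|^2=o_P(n)$ proves the first claim.

Four applications of Lemma 2 show that the vectors $\Phi_2(x_i+\delta_i)-\Phi_2(x_i)$ have a Gram matrix of norm $o_P(1)$. Their inner products with $f_2$ therefore have sum of squares $o_P(n)$. Together with the first claim, this proves the second. ∎

#### B.3.3 Solving the margin problem

**Proposition 1.** *Let $I=I_1$ and $\chi=1$, or $I=I_2$ and $\chi=0$. Let $k\ge0$ and $p\in\{\frac12,1\}$. Let $J$ contain each index of $I$ with probability $p$, independently of the other indices and of the data. Set $t_i=-y_i$ on $J$ and $t_i=y_i$ on $I\setminus J$. Let $x_i'=x_i+\delta_i$ for a perturbation that does not depend on the test points and satisfies*
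$$\sum_{i\in I}\|\delta_i-t_i\varepsilon e\|^2=o_P(1).\tag{6}$$
*Define*
$$B=\frac1{pk^2-2\chi pk+\Lambda}>0,\qquad c=B(\chi pk-\Lambda),$$
*and assume that $p=1$ or $c\ge0$. Then the model $f=(f_0,w,f_2)$ trained on $\{(x_i',t_i)\}_{i\in I}$ exists with probability tending to one, and*
$$\|f\|=O_P(\sqrt n),\qquad f_0\approx0,\qquad w\approx B(pk\,v-v_J),\qquad f(x)-c\rho(u)\to0 .$$

*Proof.* We construct dual weights and a feasible model whose duality gap is $o_P(n)$. This locates $f$ up to $o_P(\sqrt n)$. Useful functions of $u$ have smaller norm than that, so we then recover them from the constraints.

**Step 1: dual weights.** Let $\beta_i^\circ=B\alpha_i\mathbf 1_J(i)$, so that $\beta_i^\circ t_i=-B\nu_i\mathbf 1_J(i)$. We have
$$\sum_i\beta_i^\circ=(1+o_P(1))Bp\sigma^2n,\qquad \sum_i\beta_i^\circ t_i=O_P(\sqrt n).$$
Multiplying the weights with $t_i=1$ by a common factor $1+O_P(n^{-1/2})$ gives weights $\beta_i\ge0$ with
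$$\sum_i\beta_it_i=0,\qquad\max_i|\beta_i-\beta_i^\circ|=O_P(n^{-1/2}).$$
Let $g=\sum_i\beta_it_i\Phi(x_i')=(g_0,\omega,g_2)$. We claim that $g_0\approx0$. Write
$$g_0=\sum_i\beta_it_i\big(\Phi_0(x_i')-\varphi(u_i)\big)+\sum_i\beta_it_i\big(\varphi(u_i)-\varphi_\circ\big).$$

For the first sum, note that $\|\delta_i^u\|\le\|\delta_i-t_i\varepsilon e\|$ and
$$\big|\|z_i+\delta_i^z\|-1\big|\le\|\delta_i-t_i\varepsilon e\|+\big|\|z_i\|^2-1\big|+2\varepsilon|\langle z_i,e\rangle|+\varepsilon^2 .$$
By (3) and (6), each term on the right has sum of squares $o_P(1)$. By (5) and Cauchy–Schwarz, the first sum has norm $o_P(\sqrt n)$.

With $\beta^\circ$ in place of $\beta$, the second sum has independent centered terms of norm $O(\theta)$, so its norm is $O_P(\theta\sqrt n)$. Restoring $\beta$ changes it by $O_P(\theta\sqrt n)$. This proves the claim.

Next, (3), (4) and (6) give
$$\omega\approx-Bv_J+\varepsilon e\sum_i\beta_i\approx B(pk\,v-v_J).$$
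Lemma 2 gives $\|g_2\|=O_P(\sqrt n)$. Hence $\|g\|=O_P(\sqrt n)$.

**Step 2: margins.** Let $\hat g=(0,\omega,g_2)$. On $I$, equations (3) and (4) and Lemma 2 give
$$\langle\omega,z_i\rangle\approx B\nu_i\big(\chi pk-\mathbf 1_J(i)\big),\qquad\langle g_2,\Phi_2(x_i')\rangle\approx-(\Lambda-1)B\nu_i\mathbf 1_J(i),$$
$$\langle\omega,\varepsilon e\rangle\to Bpk(k-\chi)=1+c .$$
By (6), $\langle\omega,\delta_i^z\rangle\approx t_i(1+c)$. Therefore
$$\hat g(x_i')\approx B\nu_i\big(\chi pk-\Lambda\mathbf 1_J(i)\big)+t_i(1+c).$$
On $J$, the right side equals $c\nu_i-y_i(1+c)=-y_i-c\rho_i$. It follows that
$$t_i\big(\hat g(x_i')+c\rho_i\big)\approx\tau_i:=\begin{cases}1,&i\in J,\\ 1+B\chi pk\,\alpha_i+c(1+y_i\rho_i),&i\in I\setminus J.\end{cases}\tag{7}$$
Every $\tau_i$ is at least one, because either $J=I$ or $c\ge0$.

**Step 3: a feasible model.** Polynomials are dense in $L^2$ of the law of $u$, since that law has compact support. The first coordinate of $u$ is a nonzero constant, and infinitely many $a_j$ are positive. So each polynomial agrees on the support with some $Q(u)=\langle T,u^{\otimes j}\rangle$ for which $a_j>0$.

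The vector $h_0=cT/(\theta^j\sqrt{a_j})$, placed in degree $j$, has norm at most $n^{o(1)}$. Uniformly in $i$,
$$\langle h_0,\Phi_0(x_i')\rangle=c\,\|x_i'\|^{1-j}\,Q(u_i+\delta_i^u/\theta)=cQ(u_i)+o_P(1).$$
Let $Q$ approach $\rho$ in $L^2$ slowly enough as $n$ grows. By the law of large numbers, we obtain $h_0\approx0$ with $\langle h_0,\Phi_0(x_i')\rangle\approx c\rho_i$.

By (7), the margins of $\hat g+h_0$ differ from $(\tau_i)$ by a vector of norm $o_P(\sqrt n)$. The Gram matrix of the $\Phi_2(x_i')$ is $(\Lambda-1)I+o_P(1)$, so some $h_2\approx0$ in their span removes this difference exactly. The model $\hat g+h_0+h_2$ is feasible and lies within $o_P(\sqrt n)$ of $g$. Thus $f$ exists, and
$$\|f\|^2\le\|g\|^2+o_P(n).$$

**Step 4: duality.** By (7) and $\mathbb E[\nu_i\rho_i]=0$,
$$\|\hat g\|^2=\langle\hat g,g\rangle=\sum_{i\in J}\beta_i(1+cy_i\rho_i)+o_P(n)=\sum_i\beta_i+cB\sum_{i\in J}\nu_i\rho_i+o_P(n)=\sum_i\beta_i+o_P(n).$$
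Since $g_0\approx0$, the same estimate holds for $\|g\|^2$. Feasibility of $f$ gives $\langle f,g\rangle=\sum_i\beta_it_if(x_i')\ge\sum_i\beta_i$. Consequently
$$\|f-g\|^2\le2\|g\|^2-2\sum_i\beta_i+o_P(n)=o_P(n).$$
This proves the claims about $\|f\|$, $f_0$ and $w$.

**Step 5: the learned function.** Let $F(u)=\langle f_0,\varphi(u)\rangle$. The vectors $(z_i+\delta_i^z,\Phi_2(x_i'))$ have a Gram matrix of norm $O_P(1)$. So $f\approx g$ and Lemma 3 give $f(x_i')\approx F(u_i)+\hat g(x_i')$. By (7), on $J$ we have
$$1\le t_if(x_i')\approx1-y_i\big(F(u_i)-c\rho_i\big).$$
Let $\psi(s)=\min(1,\max(s,0))$. It follows that the average of $\psi\big(y_i(F(u_i)-c\rho_i)\big)$ over $J$ tends to zero in probability.

Choose a deterministic $b_n=o(\sqrt n)$ such that $\|f_0\|\le b_n$ with probability tending to one. Given $J$, the pairs $(u_i,y_i)_{i\in J}$ are independent draws from the task. Consider the class
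$$(u,y)\mapsto\psi\big(y(\langle h,\varphi(u)\rangle-c\rho(u))\big),\qquad\|h\|\le b_n .$$
The map $\varphi$ is deterministic and bounded, and $\psi$ is bounded and 1-Lipschitz. By the Rademacher bound for Lipschitz losses of a norm-bounded linear class [BM02], the largest gap between empirical and true means in this class has expectation $O\big((1+b_n)/\sqrt{|J|}\big)$. This tends to zero. Hence $\mathbb E\,\psi\big(y(F(u)-c\rho(u))\big)\to0$ at a test point.

Given $u$ and $F$, each label has probability at least $(1-|\rho(u)|)/2$. Therefore
$$\mathbb E\Big[(1-|\rho(u)|)\,\min\big(1,|F(u)-c\rho(u)|\big)\Big]\to0 .$$
The task is fixed and noisy, so $F(u)-c\rho(u)\to0$ in probability.

It remains to compare $f$ with $F$ on $I_3$. Up to errors of norm $o_P(\sqrt n)$, the vectors $w$ and $f_2$ are combinations of the $z_j$ and the $\Phi_2(x_j')$, respectively, with $j\notin I_3$. Their coefficient vectors have norm $O_P(\sqrt n)$. By (3) and Lemma 2, $\langle w,z_i\rangle\approx0$ and $\langle f_2,\Phi_2(x_i)\rangle\approx0$ on $I_3$. Lemma 3 now gives $f(x_i)\approx F(u_i)$ there, which completes the proof. ∎

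#### B.3.4 Proofs of Theorems 2–5

**Clean training.** Apply Proposition 1 with $k=0$, $p=1$ and no perturbation. Then $B=1/\Lambda$ and $c=-1$. Negating all labels negates the trained model. So the model trained on the clean sample $I\in\{I_1,I_2\}$ satisfies
$$\|f\|=O_P(\sqrt n),\qquad f_0\approx0,\qquad w\approx v_I/\Lambda,\qquad f(x)-\rho(u)\to0 .\tag{8}$$
From here on, $k>0$ and $\varepsilon$ are as in (1).

*Proof of Theorem 2.* The first claim follows from (8), Lemma 3 on $I_3$, and $\varepsilon\|w-v/\Lambda\|=o_P(1)$.

For the second, let $\Lambda_T$ and $w_T$ belong to the teacher, and attack all $3n$ points with arbitrary targets $t_i$. Both versions of the attack may choose $t_i\varepsilon e$, so
$$t_if_T(x_i+\delta_i)\ge t_if_T(x_i+t_i\varepsilon e).$$
By Lemma 3, there are numbers $E_i\approx0$ such that
$$\frac{\|v\|}{\Lambda_T}\big(\varepsilon-t_i\langle e,\delta_i\rangle\big)\le E_i+2\varepsilon\,\|w_T-v/\Lambda_T\| .$$
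The right sides sum to $o_P(n)$. By (4), $\sum_i(\varepsilon-t_i\langle e,\delta_i\rangle)=o_P(\sqrt n)$. Since $\|\delta_i\|\le\varepsilon$,
$$\sum_i\|\delta_i-t_i\varepsilon e\|^2\le2\varepsilon\sum_i\big(\varepsilon-t_i\langle e,\delta_i\rangle\big)=o_P(1).\tag{9}$$
Dividing by $n\varepsilon^2=k^2/\sigma^2$ finishes the proof. ∎

*Proof of Theorems 3 and 5.* By (9), the attack satisfies (6). Apply Proposition 1 to the student's architecture.

- For $\widehat{\mathcal D}_{det}$, take $p=\chi=1$. Then $c=(k-\Lambda)/(k^2-2k+\Lambda)$.
- For $\widehat{\mathcal D}_{rand}$, take $p=\frac12$ and $\chi=1$, so that the targets are independent uniform signs. Then $c=(k-2\Lambda)/(k^2-2k+2\Lambda)$, which is positive for $k>2\Lambda$.
- For fresh inputs, take $p=1$ and $\chi=0$. Then $c=-\Lambda/(k^2+\Lambda)$. ∎

*Proof of Theorem 4.* Let $f$ be trained on the clean sample $I$, and take $t_i=-y_i$ on $I_3$. By Lemma 3, (8) and (9),
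$$f(x_i+\delta_i)\approx f(x_i)-y_i\,\langle v_I,\varepsilon e\rangle/\Lambda\qquad(i\in I_3).$$
By (3) and (4), $\langle v_I,\varepsilon e\rangle$ tends to $k$ if $I=I_1$, and to $0$ if $I=I_2$. The last part of (8) gives both claims. ∎
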